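# Transformation of Maximization into Minimization over Auxiliary Variables of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**—A higher-order potential on $d$ binary variables is reduced to first order by writing it as the minimum of a quadratic polynomial over auxiliary binary variables. We prove that a *maximum* over $m$ auxiliary variables can be rewritten exactly as such a minimum while keeping the interactions among the auxiliary variables simple. If their graph has treewidth $t$, the new graph has treewidth at most $t+1$ and $2^t\,\mathrm{poly}(d,m)$ vertices, for arbitrary real coefficients. We also show that every formula built from affine functions, real linear combinations, and $\max(\cdot,0)$ has a polynomial-size reduction whose auxiliary variables interact along a forest. These results characterize the potentials that have polynomial-size reductions of bounded treewidth, or of any fixed tree-depth. They also imply that the longest path in an acyclic graph, with arc lengths affine in binary inputs, equals the shortest path in a polynomially larger graph of the same kind. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the minor-closed classes of interaction graphs that admit a polynomial-size transformation are exactly those of bounded treewidth.

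**Index Terms**—Energy minimization, pseudo-Boolean function, higher order MRFs, quadratization, treewidth.

## 1 Introduction

A standard way to minimize a higher-order Markov random field (MRF) is to replace each clique potential by a minimum of pairwise terms over auxiliary variables. Kolmogorov and Zabih [13] and Freedman and Drineas [7] did this for cubic terms and for negative monomials. Ishikawa [11] identified what obstructs the general case: a positive monomial is naturally a *maximum* over one auxiliary variable, whereas a reduction needs a minimum. He removed the obstruction for monomials, and hence reduced every potential, at a cost exponential in the clique size. Later work lowered the number of auxiliary variables [1], [5], [6], but for general potentials it remains exponential [2].

Large cliques are therefore usable only when the potential has a short description, and there the same obstruction returns. An upper envelope of linear functions is a maximum [12]. So is the cost of the worst configuration of a hidden chain or tree. The difference of two energies with hidden variables is a minimum plus a maximum. Expanding such a potential into monomials destroys its short description. This raises a basic question: for which patterns of interaction among the auxiliary variables is maximization no more expressive than minimization?

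In this paper, we answer the question for minor-closed classes of interaction graphs, with a standard complexity assumption on the negative side. Coefficients are arbitrary real numbers throughout.

1. A maximum over $m$ auxiliary variables of treewidth $t$ is a minimum over $2^t\,\mathrm{poly}(d,m)$ auxiliary variables of treewidth at most $t+1$ (Theorem 1).
2. Every formula of rectified linear units, with weights of either sign, has a polynomial-size reduction on a forest of no greater height (Theorem 2). Up to polynomial size, bounded treewidth is thus equivalent to forests and to formulas. Each fixed tree-depth $k$ is equivalent to linear combinations of threshold circuits of depth $k$ (Corollaries 1 and 2).
3. For a minor-closed class of unbounded treewidth, no polynomial-size transformation exists unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 3).

The difficulty lies in the interactions. Negating one auxiliary variable has a polynomial cost, and paying that cost recursively at every level of a tree would multiply the costs. We instead negate each subproblem only up to an error that is a combination of smaller subproblems. Errors from different places are merged before they are cancelled, so the costs add. This resembles the inductive counting of Immerman [10] and Szelepcsényi [21], which we discuss in Section 6.

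**Organization of the Paper.** Section 2 fixes the notation, and Section 3 reviews the known reductions. Section 4 gives the new transformation. Section 5 treats forests, the resulting characterizations, and the limits of the transformation. Section 6 relates it to other methods, and Section 7 concludes.

## 2 Preliminaries

We write $\mathbb B=\{0,1\}$, $\bar b=1-b$, and $\rho(s)=\max(s,0)$. The value $[P]$ is 1 if $P$ holds and 0 otherwise. Identities between functions are asserted on binary arguments only, and $d\ge1$.

### 2.1 Reductions

A *reduction* of $f:\mathbb B^d\to\mathbb R$ is a quadratic polynomial

$$g(x,w)=q(x)+\sum_{u\in W}w_u\,a_u(x)+\sum_{uv\in E}c_{uv}w_uw_v \tag{1}$$

such that $f(x)=\min_{w\in\mathbb B^W}g(x,w)$ for every $x$. Here each $a_u$ is affine, and we call $q$ the *free part*. The *size* of $g$ is $m=|W|$, and its *interaction graph* is $G=(W,E)$. We allow $c_{uv}=0$. The original variables are not vertices of $G$, and their couplings are unrestricted.

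Reductions can be multiplied by nonnegative numbers. They can also be added, using separate auxiliary variables; the interaction graph of the sum is then the disjoint union. Turning a maximum into a minimum is the same problem as finding a reduction of $-f$ from one of $f$.

### 2.2 Elimination Forests

An *elimination forest* of $G$ is a rooted forest on $W$ in which the ends of every edge of $G$ are an ancestor and a descendant. Let $D_v$ consist of $v$ and its descendants. Let $\partial_v$ be the set of proper ancestors of $v$ that are adjacent in $G$ to $D_v$.

The *width* of the forest is $\max_v|\partial_v|$. Its *height* is the largest number of vertices on a path from a root to a leaf. The least width is the treewidth $\mathrm{tw}(G)$, and the least height is the tree-depth $\mathrm{td}(G)$. We write $\mathrm{pw}(G)$ for the pathwidth. We use the following standard facts (see [3]):

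$$\mathrm{tw}(G)\le \mathrm{pw}(G),\qquad \mathrm{td}(G)\le(\mathrm{tw}(G)+1)(1+\log_2m). \tag{2}$$

None of the three parameters increases when we take a subgraph. For a disjoint union, each is the maximum over the parts. Adding one vertex increases each by at most one.

Fix $v$ and $\alpha\in\mathbb B^{\partial_v}$. The *subproblem* $g_{v,\alpha}$ is the sum of the terms of (1) that contain a variable of $D_v$, with the variables of $\partial_v$ set to $\alpha$. It has interaction graph $G[D_v]$ and free part zero. Let $F_{v,\alpha}(x)$ be its minimum. Then $f=q+\sum_rF_r$, where $r$ runs over the roots, and

$$F_{v,\alpha}=\min(A_0,A_1),\qquad A_b=b\,a_{v,\alpha}+\sum_{c\text{ child of }v}F_{c,\alpha b}. \tag{3}$$

Here $a_{v,\alpha}=a_v+\sum_{u\in\partial_v}c_{uv}\alpha_u$. The assignment $\alpha b$ is $\alpha$ extended by $w_v=b$ and restricted to $\partial_c\subseteq\partial_v\cup\{v\}$.

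### 2.3 Threshold Functions and Formulas

A *threshold function* on $\mathbb B^n$ has the form $[\lambda>0]$ with $\lambda$ affine. By Muroga's bound [16], it equals $[L>0]$ for an affine $L$ with integer coefficients of $O(n\log(n+1))$ bits. Replacing $L$ by $2L-1$, we may assume that $L$ never vanishes.

A *formula* is a rooted forest of *units*. Unit $v$ carries an affine function $a_v(x)$ and a nonzero real weight $\kappa_v$. Its *input* is

$$p_v=a_v+\sum_{c\text{ child of }v}\kappa_c\,\rho(p_c), \tag{4}$$

and its *output* is $\rho(p_v)$. The formula computes $a+\sum_r\kappa_r\rho(p_r)$, where $a$ is affine and $r$ runs over the roots. Its size is the number of units.

## 3 Known Reductions

There are two established ways to turn a maximum into a minimum.

### 3.1 Reduction by Enumeration

The monomial $x_1\cdots x_d$ equals $\rho(\sum_ix_i-d+1)$. Ishikawa [11] reduces it by adding rectified terms at several values of $\sum_ix_i$. He also gives a reduction that flips one variable at a time, using $yx=y-y\bar x$.

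Anthony et al. [1] extend the first construction to symmetric functions. Related results for restricted Boltzmann machines appear in [8], [15], [18]. These constructions treat sums of functions of linear forms with few values, and their auxiliary variables do not interact.

### 3.2 Reduction by Simulation

For integer coefficients, recurrence (3) can be evaluated by a Boolean circuit. Penalty terms in the manner of Rosenberg [20] enforce its gates, and the output bits can then be given either sign. This yields a reduction of $-f$ whose size is polynomial when $t$ is fixed and the coefficients have polynomially many bits.

### 3.3 The Problem with the Known Reductions

Enumeration does not handle nested minimizations. Simulation does, but its interaction graph contains the wiring of the whole computation and comes with no useful width bound. The new auxiliary variables can then no longer be eliminated by dynamic programming on that graph. Neither method tells us whether bounded-treewidth reductions are closed under negation.

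## 4 The New Reduction

We first prepare the case of a single variable and two operations on reductions. We then combine them along an elimination forest.

### 4.1 One Auxiliary Variable

The following tool combines the flipping identity of [11] with the carry argument that Hansen and Podolskii [9] used for threshold functions.

**Lemma 1.** *There is a nondecreasing function $R(n)=O(n^3\log(n+1))$ with the following property. For every real affine $\lambda$ on $\mathbb B^n$, there are a constant $c$ and affine functions $\lambda_j$ such that*

$$\rho(\lambda)=c+\sum_{j=1}^{R(n)}\min(0,\lambda_j). \tag{5}$$

*Proof:* Suppose first that $\lambda$ has integer coefficients of at most $b$ bits. After flipping variables, $\lambda=\Lambda-\theta$, where $\Lambda$ is linear with nonnegative coefficients and $\theta$ is an integer. Build $\Lambda$ from 0 by Horner's rule. There are $b$ rounds, each consisting of one doubling followed by at most $n$ additions of a single variable.

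For integers $S,\theta$ and $z\in\mathbb B$, we have

$$\rho(S+z-\theta)=\rho(S-\theta)+\rho(S-(\theta-1))-\rho(S+\bar z-\theta), \tag{6}$$

$$\rho(2S-\theta)=\rho(S-\lfloor\theta/2\rfloor)+\rho(S-\lceil\theta/2\rceil). \tag{7}$$

Starting from $\rho(\Lambda-\theta)$, undo the steps of Horner's rule with these identities. At each stage we keep a nonnegative combination of terms $\rho(S-\theta')$, where $S$ is the current linear form, and we merge terms with equal $\theta'$. The last term of (6) is set aside. With its multiplier, it has the form $\min(0,\lambda_j)$.

The offsets $\theta'$ lie in an interval, initially of length 0. Identity (6) increases its length by at most 1, and (7) changes a length $\delta$ to at most $\delta/2+1$. By induction, the length is at most $n+2$ between rounds. Hence each addition sets aside at most $2n+2$ terms. At the end $S=0$, and the terms kept are constants. This proves (5) with at most $n(2n+2)b$ terms.

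For real $\lambda$, choose a nonvanishing $L$ as in Section 2.3 with $[L>0]=[\lambda>0]$. For large $K$, the function $KL-\lambda$ has the sign of $L$ everywhere. Therefore

$$\rho(\lambda)=K\rho(L)+\min(0,\lambda-KL).$$

Apply the integer case to $L$, and pad the sum with zero terms. □

### 4.2 Perturbation and Selection

The first operation evaluates a function at an optimal solution, at the price of an additive error.

**Lemma 2.** *Suppose that $g(x,\cdot)$ has a unique minimizer $y(x)$ for each $x$, with minimum $H(x)$. For every function $h(x,y)$ and all sufficiently large $K$,*

$$h(x,y(x))+KH(x)=\min_y\,\{h(x,y)+Kg(x,y)\}.$$

*Proof:* There are finitely many pairs $(x,y)$. So there is $\delta>0$ with $g(x,y)\ge H(x)+\delta$ whenever $y\ne y(x)$. Take $K\delta>2\max|h|$. □

The second operation takes the minimum of two reductions.

**Lemma 3.** *Suppose that $f_0$ and $f_1$ have reductions with affine free parts and interaction graphs $G_0$ and $G_1$. Then $\min(f_0,f_1)$ has a reduction with affine free part whose interaction graph is the disjoint union of $G_0$ and $G_1$ with one vertex added.*

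*Proof:* Write the reductions as $e_b(x)+\tilde g_b(x,y^b)$, where $\tilde g_b(x,0)=0$. With a new variable $s$, take

$$\bar s\,e_0+s\,e_1+\tilde g_0+\tilde g_1+Ms\sum_uy^0_u+M\bar s\sum_uy^1_u,$$

where $M\ge\max(|\tilde g_0|,|\tilde g_1|)$ everywhere. If $s=1$, then $y^0=0$ is optimal and the minimum is $f_1$. If $s=0$, the minimum is likewise $f_0$. □

### 4.3 General Case

**Theorem 1.** *Let $f:\mathbb B^d\to\mathbb R$ have a reduction $g$ of size $m\ge1$. Suppose that its interaction graph $G$ has an elimination forest of width $t$ and height $k$. Then $-f$ has a reduction of size*

$$O\!\left(2^t\,m^5(d+t)^3\log(d+m)\right)$$

*whose interaction graph $G'$ satisfies*

$$\mathrm{tw}(G')\le\mathrm{tw}(G)+1,\qquad \mathrm{pw}(G')\le\mathrm{pw}(G)+1,\qquad \mathrm{td}(G')\le k.$$

*If the free part of $g$ is affine, so is that of the new reduction.*

*Proof:* We proceed in three steps.

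**Breaking ties.** Number the auxiliary variables $1,\dots,m$ and put $g^\varepsilon=g+\varepsilon\sum_u2^uw_u$. Take $\varepsilon>0$ small enough that two conditions hold for every $x$. First, every subproblem of $g^\varepsilon$ has a unique minimizer. Second, the minimizer of $g^\varepsilon$ also minimizes $g$. This is possible because there are finitely many values to compare, and distinct assignments have distinct sums $\sum_u2^uw_u$.

From now on, the subproblems and the functions $F_{v,\alpha}$ are those of $g^\varepsilon$. Lemma 2 with $h=-g$ gives, for large $K_0$,

$$-f=\min_w\,\{K_0g^\varepsilon-g-K_0q\}+K_0\sum_r(-F_r). \tag{8}$$

The first term is a reduction with graph $G$ and free part $-q$. It remains to reduce $\sum_r(-F_r)$.

**Negating one subproblem.** Fix $(v,\alpha)$ and define

$$H=\sum_{c\text{ child of }v}\left(F_{c,\alpha0}+F_{c,\alpha1}\right).$$

Let $\hat g(x,y)$ be the sum of the corresponding subproblems, each on its own copy of its auxiliary variables. This is a reduction of $H$ with a unique minimizer $y(x)$. Its graph consists of two copies of $G[D_v\setminus\{v\}]$. If $v$ is a leaf, then $y$ is empty and $H=0$.

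Let $z(x,y)\in\mathbb B^n$ list the monomials $x_i$, $y_u$, and $x_iy_u$, together with $y_uy_{u'}$ for the edges $uu'$ of this graph. Since $G$ has at most $tm$ edges, $n\le3m(d+t+1)$. Write $z^*(x)=z(x,y(x))$.

Each $F_{c,\alpha b}(x)$ is the value of a subproblem at $y(x)$, and so is a linear function of $z^*(x)$. Thus $A_0$ and $A_1$ in (3) are affine functions of $z^*$. We have

$$-F_{v,\alpha}=-A_1+\rho(A_1-A_0).$$

Apply Lemma 1 to $A_1-A_0$, regarded as an affine function on $\mathbb B^n$. This gives affine functions $\mu_j,\mu'_j$ with

$$-F_{v,\alpha}=\sum_{j=0}^{R(n)}\min\{\mu_j(z^*),\mu'_j(z^*)\}. \tag{9}$$

The term $j=0$, in which $\mu_0=\mu_0'$, holds $-A_1$ and the constant of (5).

Choose $K>0$ large enough that Lemma 2 applies to all the functions $\mu\in\{\mu_j,\mu_j'\}$:

$$\mu(z^*(x))+KH(x)=\min_y\,\{\mu(z(x,y))+K\hat g(x,y)\}.$$

The right-hand side is a reduction with the graph of $\hat g$ and an affine free part. By Lemma 3, each term of

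$$P_{v,\alpha}=\sum_{j=0}^{R(n)}\min\{\mu_j(z^*)+KH,\ \mu'_j(z^*)+KH\}$$

has a reduction of size at most $4m$ with an affine free part. Its graph is

$$\text{four disjoint copies of }G[D_v\setminus\{v\}]\text{ with one vertex added.} \tag{10}$$

Comparing $P_{v,\alpha}$ with (9), and putting $\beta_{v,\alpha}=(R(n)+1)K>0$, we obtain

$$-F_{v,\alpha}=P_{v,\alpha}+\beta_{v,\alpha}\sum_{c\text{ child of }v}\ \sum_{b\in\mathbb B}\left(-F_{c,\alpha b}\right). \tag{11}$$

**Cancelling the errors.** Start from $\sum_r(-F_r)$ and visit the vertices with parents before children. At $v$, collect all occurrences of each $-F_{v,\alpha}$ into one term and substitute (11). All coefficients stay nonnegative, and new terms arise only at children of $v$. We end with

$$\sum_r(-F_r)=\sum_{v,\alpha}\gamma_{v,\alpha}P_{v,\alpha},\qquad\gamma_{v,\alpha}\ge0.$$

There are at most $2^tm$ pairs $(v,\alpha)$. Together with (8), this is a reduction of $-f$ of size at most

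$$m+2^tm\cdot4m\,\big(R(3m(d+t+1))+1\big),$$

which is the stated bound. Its free part is $-q$ plus an affine function.

Its graph is a disjoint union of $G$ and graphs of the form (10). The bounds on treewidth and pathwidth follow. Finally, $G[D_v\setminus\{v\}]$ has tree-depth at most $k-1$, so (10) has tree-depth at most $k$. □

For integer coefficients of $b$ bits, the construction can be carried out in time $2^t\,\mathrm{poly}(d,m,b)$, given the elimination forest, if we allow the size to depend polynomially on $b$ as well. Take $\varepsilon=2^{-m-1}$, clear denominators, and use the integer case of Lemma 1 directly. The constants $K$ and $M$ then have polynomially many bits. So do the $\gamma_{v,\alpha}$, which are accumulated over at most $m$ levels.

## 5 Generalization and Ramification

Lemma 3 adds a vertex that creates cycles, so Theorem 1 need not take forests to forests. In this section, we show that forests nevertheless suffice. We then derive the characterizations and show where the transformation must stop.

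### 5.1 Reduction to Forests

A forest can compute a formula up to an error made of the outputs of its lower units.

**Lemma 4.** *Let $v$ be a unit of a formula. There is a linear combination $\psi_v$ of the outputs of the proper descendants of $v$ such that $-\rho(p_v)+\psi_v$ has a reduction whose interaction graph is the subtree rooted at $v$.*

*Proof:* We construct, by induction, a quadratic polynomial $e_v$ whose minimum over all auxiliary variables other than $w_v$ is $-w_vp_v+\psi_v$. Minimizing over $w_v$ then proves the lemma. For large $M$, put

$$e_v=-w_va_v+\sum_{c:\,\kappa_c>0}\left(\kappa_ce_c+Mw_c\bar w_v\right)+\sum_{c:\,\kappa_c<0}\left(|\kappa_c|e_c+Mw_cw_v\right),$$

where $c$ runs over the children of $v$. Minimize each summand over the variables of the subtree of $c$. If $\kappa_c>0$, the result is

$$-w_v\kappa_c\rho(p_c)+\kappa_c\psi_c.$$

If $\kappa_c<0$, it is

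$$-\bar w_v|\kappa_c|\rho(p_c)+|\kappa_c|\psi_c=-w_v\kappa_c\rho(p_c)+|\kappa_c|\left(\psi_c-\rho(p_c)\right).$$

By (4), the total has the required form. □

**Theorem 2.** *If $f:\mathbb B^d\to\mathbb R$ is computed by a formula of size $m\ge1$ and height $k$, then $f$ has a reduction of size $O(d^3m^5\log(d+m))$ whose interaction graph is a forest of height at most $k$.*

*Proof:* Put $h_v=[p_v>0]$, and let $D_v$ be the set of units in the subtree of $v$. For $u\in D_v$, let $\pi_{v,u}$ be the product of $h_{u'}$ over the path from $v$ to $u$, including both ends. Let $\kappa_{v,u}\ne0$ be the product of the weights on that path, excluding $\kappa_v$. Expanding (4) gives

$$\rho(p_v)=\sum_{u\in D_v}\kappa_{v,u}\,a_u\,\pi_{v,u}. \tag{12}$$

With $x_0=1$, call the functions $x_i\pi_{v,u}$, for $0\le i\le d$ and $u\in D_v$, the *features* of $v$. Let $V_v$ be their linear span. By (12), $f$ is an affine function plus an element of $\sum_vV_v$. We will reduce every function of this form.

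**Breaking ties.** Subtract $\varepsilon^j$ from $a_v$ at every unit of depth $j$, where the roots have depth 1. By induction from the leaves, $p_v$ changes by $-\varepsilon^j+O(\varepsilon^{j+1})$. For small $\varepsilon>0$, all the $h_v$ are unchanged and no input vanishes. The spaces $V_v$ are also unchanged, so we work with this modified formula.

Now any sufficiently small change of the $a_u$ preserves all the $h_u$. Call a subtree changed in this way a *nearby copy*. By (12), the output of unit $u$ in a nearby copy lies in $V_u$.

Let $\varphi=\sum_{u\in D_v}\ell_u\pi_{v,u}$ be any element of $V_v$, with $\ell_u$ affine. For large $K$, replacing each $a_u$ by $a_u-\ell_u/(K\kappa_{v,u})$ gives a nearby copy. If $p'_v$ is the input of its root, then (12) gives

$$\varphi=K\rho(p_v)-K\rho(p'_v). \tag{13}$$

**Removing one space.** Let $U_v$ be the sum of the space of affine functions and the spaces $V_u$ of the proper descendants $u$ of $v$. We claim that every $\varphi\in V_v$ can be written as $P+\psi$, where $\psi\in U_v$ and $P$ has a reduction on a forest of height at most $k$ and size at most $m+2mR((d+1)m)$.

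Use (13). Lemma 4, applied to the nearby copy, reduces $-K\rho(p'_v)$ up to an element of $U_v$, using at most $m$ variables.

For $K\rho(p_v)$, let $z(x)$ list the $x_i$ and the features of the children of $v$. This list has at most $(d+1)m$ binary entries. By (4) and (12), $p_v$ is affine in $z$. Lemma 1, with the signs of the $\lambda_j$ reversed, gives

$$\rho(p_v)=c-\sum_j\rho(\lambda_j(z)),$$

with at most $R((d+1)m)$ terms.

Each $\lambda_j(z)$ is an affine function of $x$ plus one element of $V_c$ for each child $c$ of $v$. Apply (13) to each of these elements. This exhibits $\lambda_j(z)$ as the input of the root of a formula with at most $2m$ units and height at most $k$. Every other unit of that formula lies in the subtree of a child of $v$ or in a nearby copy of one, so its output is in $U_v$. Lemma 4 therefore reduces $-\rho(\lambda_j(z))$ up to an element of $U_v$. Summing over $j$ and multiplying by $K$ proves the claim.

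**Cancelling the errors.** Write $f=a+\sum_v\varphi_v$, with $a$ affine and $\varphi_v\in V_v$. Visit the units with parents before children. At $v$, apply the claim to the current $\varphi_v$. Keep $P$, and distribute $\psi$ among $a$ and the $\varphi_u$ of the proper descendants of $v$. Each unit is visited once, so the total size is at most $m^2+2m^2R((d+1)m)$. □

### 5.2 The Number of Necessary Auxiliary Variables

Theorem 2 has a simple converse.

**Proposition 1.** *If $f$ has a reduction of size $m$ and tree-depth at most $k$, where $k\ge1$, then $f$ is computed by a formula of height at most $k$ and size at most $3^km+d^2$.*

*Proof:* Write (3) as $F_{v,\alpha}=A_0-\rho(A_0-A_1)$. This uses one new unit and three formulas for each child. If the subtree of $v$ has height $j$, induction gives a formula of height at most $j$ and size at most $3^j|D_v|$. For the free part, use $x_ix_{i'}=\rho(x_i+x_{i'}-1)$. □

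**Corollary 1.** *For a sequence of functions $f_d:\mathbb B^d\to\mathbb R$, the following are equivalent:*

1. *The $f_d$ have polynomial-size reductions of treewidth bounded by a constant.*
2. *The $f_d$ have polynomial-size reductions whose interaction graphs are forests.*
3. *The $f_d$ are computed by polynomial-size formulas.*

*In particular, this class is closed under subtraction and under the pointwise maximum and minimum of two functions.*

*Proof:* By (2) and Proposition 1, statement 1 implies statement 3. Theorem 2 gives statement 2 from statement 3, and statement 2 is a special case of statement 1. Formulas have the stated closure properties, since $\max(f,f')=f+\rho(f'-f)$. □

The correspondence also holds one level at a time. Let $N_k(f)$ be the least size of a reduction of $f$ with tree-depth at most $k$. Let $T_k(f)$ be the least number of gates in a threshold circuit of depth at most $k$ such that $f$ is a real affine function of its inputs and gate outputs. The gate weights are unrestricted.

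**Corollary 2.** *For all $k\ge1$ and $d\ge2$,*

$$T_k(f)\le k(d+1)\left(3^kN_k(f)+d^2\right),\qquad N_k(f)\le\left(d+T_k(f)\right)^{O(k)}.$$

*Proof:* Take the formula of Proposition 1. By (12), $f$ is an affine function of $x$ and the features, and there are at most $k(d+1)$ features for each unit $u$. If $u$ lies in the subtree of a child $c$ of $v$, then for large $M$,

$$x_i\pi_{v,u}=\left[\,p_v-M\bar x_i-M(1-\pi_{c,u})>0\,\right].$$

If $u=v$, the last term is omitted. In both cases, this is one threshold gate applied to $x$ and the features of the children of $v$. The resulting circuit has depth at most $k$, which proves the first bound.

Conversely, a gate with integer weights satisfies $[L>0]=\rho(L)-\rho(L-1)$. Unfolding a circuit with $s$ gates and depth $k$ gives a formula of height at most $k$ and size at most $s(4s)^k$. Theorem 2 proves the second bound. □

Thus, for each fixed $k$, proving a superpolynomial lower bound on $N_k$ is equivalent to proving one on $T_k$. For $k=1$, the latter problem is studied by Williams [22].

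### 5.3 Unbounded Treewidth

The restriction on treewidth is necessary under standard assumptions, even if the new reduction may have an arbitrary graph. Reinhart and De les Coves [18] use related complexity assumptions to separate shallow from deep Boltzmann machines.

**Theorem 3.**

1. *Let $\mathcal G$ be a minor-closed class of graphs of unbounded treewidth. Suppose that there is a polynomial $p$ such that $-f$ has a reduction of size at most $p(d+m)$ whenever $f$ has one of size $m$ with graph in $\mathcal G$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*
2. *Suppose that $-f$ has a reduction of size $2^{o(t)}\mathrm{poly}(d,m)$ whenever $f$ has one of size $m$ and treewidth at most $t$. Then unsatisfiability of 3-CNF formulas on $n$ variables has nondeterministic circuits of size $2^{o(n)}$.*

*Proof:* Take one original variable $x_C$ for each possible clause $C$ of three literals on $w_1,\dots,w_n$. Put

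$$f(x)=\min_w\sum_Cx_C\,[w\text{ violates }C].$$

Then $f(x)\ge1$ exactly when the selected clauses are unsatisfiable. Each summand is a product of four literals. Ishikawa's quartic formula [11] expresses it as $\min_u u(3-2S_1)+S_2$, where $S_1$ and $S_2$ are the first two elementary symmetric polynomials of those literals. Hence $f$ has a reduction of size $O(n^3)$ and treewidth at most $n$, for $n\ge3$.

Suppose that $g'$ is a reduction of $-f$ of size $N$. The clauses are unsatisfiable exactly when some $w'$ satisfies $g'(x,w')\le-1$. This condition is a threshold function of $O((d+N)^2)$ monomials. By Muroga's bound, it has a Boolean circuit of size polynomial in $d+N$. Guessing $w'$ gives a nondeterministic circuit for unsatisfiability, which proves statement 2.

For statement 1, the class $\mathcal G$ contains every planar graph, by the theorem of Robertson and Seymour [19] that excluding a planar minor bounds the treewidth. So it suffices to make the reduction of $f$ planar at polynomial cost. We use the standard crossing made of three exclusive-or gates [14]:

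$$(a+b+s-2u_1)^2+(a+s+b'-2u_2)^2+(b+s+a'-2u_3)^2.$$

Its minimum over $s,u_1,u_2,u_3$ is zero if $a'=a$ and $b'=b$, and is at least 1 otherwise. Its graph is a fan of three triangles around $s$, each with one vertex inside. It is planar, with $a,b,a',b'$ on the outer face in that cyclic order.

Draw the interaction graph with straight edges, no three of which cross at one point, and orient each edge $uv$. Replace every crossing by the gadget. Along $uv$, pass the value $w_u$ from one gadget to the next using squared differences as penalties, and put the original coupling on the last segment. With all penalties multiplied by a sufficiently large constant, this is a planar reduction of $f$ of polynomial size. The hypothesis now gives polynomial-size nondeterministic circuits for unsatisfiability. □

## 6 Relations to Other Methods

In this section, we relate the transformation to dynamic programming, to envelope potentials, and to inductive counting.

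### 6.1 Longest and Shortest Paths

A *network* here is a simple directed acyclic graph with a source, a sink reachable from it, and arc lengths that are real affine functions of $x\in\mathbb B^d$. Hidden chains with many states are of this form.

**Corollary 3.** *For every network with $n$ vertices, there is a network with $\mathrm{poly}(n,d)$ vertices whose shortest source–sink path has, for every $x\in\mathbb B^d$, the same length as the longest source–sink path of the first.*

Merely negating the lengths would give the negative of the desired value. The corollary fails for real $x$, since a shortest-path length is concave in $x$ and a longest-path length is convex.

*Proof:* Negate the lengths, call the results $\ell_e$, and let $f$ be the resulting shortest-path length. We need $-f$. Add a loop of length zero at the sink, so that paths correspond to walks of exactly $n$ steps.

Encode the vertex visited at each time by $r=\lceil\log_2n\rceil$ auxiliary variables. For each step $j$ and arc $e$, introduce a variable $u_{j,e}$ and the term

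$$u_{j,e}\left(\ell_e(x)-C+M\Delta_{j,e}\right).$$

At the first step, allow only arcs that leave the source, and at the last step, only arcs that enter the sink. Here $\Delta_{j,e}$ is the Hamming distance between the codes at times $j-1,j$ and the codes of the ends of $e$. It is affine in the auxiliary variables.

Take $C>2n\max|\ell_e|$ and $M>2C$. Minimizing over $u_{j,e}$ gives $\ell_e-C$ if step $j$ follows $e$, and 0 otherwise. The optimum therefore follows an arc at every step. Adding $nC$ gives a reduction of $f$ with a constant free part and pathwidth at most $2r$.

Since $2^{2r}\le4n^2$, Theorem 1 gives a polynomial-size reduction of $-f$ with an affine free part and pathwidth at most $2r+1$. Take a path decomposition of that width, with at most as many bags as auxiliary variables. Form one layer of vertices for each bag, with one vertex for each assignment of the bag, and join consistent assignments in consecutive layers. Attach a source and a sink.

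Charge each term to the arcs entering the first layer whose bag contains its auxiliary variables. Charge the free part to the arcs leaving the source. Paths now correspond to assignments of the auxiliary variables, and their lengths are the energies. Each layer has at most $2^{2r+2}=O(n^2)$ vertices. □

### 6.2 Linear Envelopes

Kohli and Kumar [12] represent potentials by lower and upper envelopes of linear functions. Upper envelopes lead them to a min-max problem. Repeated use of $\max(A,B)=A+\rho(B-A)$ along a balanced tree expresses the maximum of $K$ affine functions by a formula of size $O(K^{\log_23})$. By Theorem 2, an upper envelope on binary variables therefore has an exact reduction of size $\mathrm{poly}(K,d)$ on a forest.

### 6.3 Inductive Counting

Immerman [10] and Szelepcsényi [21] proved that nondeterministic space is closed under complementation. Borodin et al. [4] extended the method to semi-unbounded circuits. Reinhardt and Allender [17] carry a sum of distances through a similar induction, and the error term $H$ in Theorem 1 plays a comparable role.

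Those arguments keep counters in the state of the computation. With polynomially bounded integer lengths, they give a result like Corollary 3. However, a counter costs logarithmic width, and a sum of arbitrary real lengths does not fit in one. In (11), the corresponding quantity is held in the energy itself. This allows real coefficients and an increase of only one in the width. To our knowledge, the closure of bounded-treewidth reductions under negation was not previously known.

## 7 Conclusions

We have shown that maximization over auxiliary variables of treewidth $t$ can be replaced exactly by minimization over $2^t\,\mathrm{poly}(d,m)$ auxiliary variables of treewidth at most $t+1$. Up to polynomial size, reductions of bounded treewidth have the same power as forests and as formulas with subtraction. Each fixed tree-depth matches the same depth of threshold circuits. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no minor-closed class of unbounded treewidth admits a polynomial-size transformation.

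These are results about exact representation. The width bounds concern only the auxiliary variables, so they do not make minimization over the original variables easier. The polynomial bounds are not optimized, the coefficients can be exponentially large, and we make no claim about how many variables QPBO would label. Whether small coefficients suffice, when the original ones are small, remains open here.
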